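# Sum-of-Nonconvex Optimization under Non-uniform Smoothness: Algorithms and Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex average of $n$ possibly nonconvex functions with different smoothness constants $L_1,\dots,L_n$. For a $\mu$-strongly convex objective, the best known gradient complexity is $\tilde O(n+n^{3/4}\sqrt{\bar L/\mu})$, where $\bar L$ is the arithmetic mean of the $L_i$. We show that the right quantity is the power mean of order $2/5$, which can be smaller by a factor of order $n^{3/2}$. Our method, MVRS, runs variance-reduced sliding at many rates at once. It attains the improved bound with a constant overhead for quadratic components and an $n^{o(1)}$ overhead in general. A lower bound for all randomized algorithms shows that the result is tight up to $n^{o(1)}$ for every choice of the $L_i$. We also characterize, up to subpolynomial factors, the accuracy attainable when each component has its own query budget. As an application, we improve the running time of shift-and-invert eigenvector computation.

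## 1 Introduction

Many convex problems are assembled from pieces that are not convex. The linear systems in shift-and-invert PCA combine a multiple of $\|x\|^2$ with one concave term per data point [10, 11]. In distributed learning, a master node that knows its own loss needs only the differences between that loss and those of the clients [17, 19]. Both examples have the form

$$\min_{x\in\mathbb R^d} f(x):=f_0(x)+\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Here $f$ is convex and $f_0$ is known, possibly zero. Each $f_i$ may be nonconvex and is accessed through gradient calls, which are the resource we count.

The components are seldom equally smooth. Let $\nabla f_i$ be $L_i$-Lipschitz, and define the power means

$$\bar L_p:=\Big(\frac1n\sum_{i=1}^nL_i^p\Big)^{1/p}.$$

For $\mu$-strongly convex $f$, accelerated variance reduction with uniform sampling needs $\tilde O(n+n^{3/4}\sqrt{\bar L_2/\mu})$ calls. Importance sampling replaces $\bar L_2$ by $\bar L_1$ [2, 21], and to our knowledge this is still the best bound. If every $f_i$ is convex, one can reach $\tilde O(n+\sqrt{n\bar L_{1/2}/\mu})$ [14]. That result uses the convex conjugates of the components, so it does not extend to (1).

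This leaves three questions.

1. Is the arithmetic mean optimal? The $n^{3/4}$ lower bounds of [19, 23] do not decide this. They constrain only a mean-square constant, and the individual constants of their instances are about $\sqrt n$ times larger.
2. What accuracy is possible if component $i$ may be called $N_i$ times? The separation results we know of treat a fixed number of terms.
3. The running time of [11] for the leading eigenvector rests on importance sampling of rows. Can it be improved?

We start from the variance-reduced sliding method (SVRS) of Lin, Han, Ye and Zhang [19], which was designed for clients with one common similarity constant. It samples corrections from the clients and keeps one fixed function inside the proximal step. The rate does not depend on the smoothness of that function. This suggests treating the components with large $L_i$ as the master's function from the viewpoint of those with small $L_i$, and repeating the construction at every scale.

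### 1.1 Main Contributions

Table 1 compares our bounds with earlier ones.

- First, we propose multirate variance-reduced sliding (MVRS). For any budgets $N_1,\dots,N_n$, it reaches error $\frac{R^2}{n}(\sum_iL_i^2/N_i^4)^{1/2}$, where $R$ is the initial distance to a solution. It calls $f_i$ only $O(N_i)$ times for quadratic components, and a subpolynomial factor more in general. Optimizing the budgets gives $\bar L_{2/5}$.
- Second, we compute the leading eigenvector of $A^\top A$ while reading row $a_i$ only $\tilde O(1+\sqrt{\|a_i\|/(\mathrm{gap}\cdot\|A\|)})$ times. Up to logarithms, the running time never exceeds that of [11] or of the Lanczos method, and it can be polynomially smaller than both.
- Third, we prove nearly matching lower bounds on gradient calls, for individual budgets and for the total. They hold for every $(L_1,\dots,L_n)$ and every randomized algorithm.

**Table 1.** Gradient calls for $\mu$-strongly convex $f$, without logarithmic factors.

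| Method / Reference | Complexity | Components |
|---|---|---|
| Primal-dual method [14] | $n+n^{1/2}\sqrt{\bar L_{1/2}/\mu}$ | convex |
| Importance sampling [2, 21] | $n+n^{3/4}\sqrt{\bar L_1/\mu}$ | nonconvex |
| MVRS (Corollary 3.6) | $n+n^{3/4}\sqrt{\bar L_{2/5}/\mu}$ | nonconvex, quadratic |
| MVRS (Corollary 3.6) | $n^{o(1)}\big(n+n^{3/4}\sqrt{\bar L_{2/5}/\mu}\big)$ | nonconvex |
| Lower bound (Section 4) | $n+n^{3/4}\sqrt{\bar L_{2/5}/\mu}$ | nonconvex |

### 1.2 Related Work

**Gradient sliding and complexity separation.** Sliding [18] and oracle complexity separation [13] call the terms of an objective at different frequencies. Kovalev et al. [17] allow one of two terms to be nonconvex, and Lin et al. [19] add variance reduction [15]. Bylinkin et al. [6] separate the complexities of two groups of clients under similarity. Borodich et al. [5] nest sliding over several terms by rescaling the objective, and our nested averaging rule is of that type.

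**Variance reduction and averaging.** Our inner step is an extragradient-type step with a pull toward a reference point, as in [1, 8]. Nested reference points appear in [24] for nonconvex objectives, where all components share them. Our flat averaging rule is the anytime online-to-batch conversion [9]. For eigenvectors, Gupta and Sidford [12] improve [11] when the rows are numerically sparse. That gain is different from ours.

**Lower bounds.** We use the random rotation technique of [7, 22]. Arjevani and Shamir [4] index coordinates by sequences of component labels to handle adaptive sampling. Spreading each link of a chain over all components was used for nonconvex objectives in [20]. Our instance does this through the small spectral radius of a tree, a fact that goes back to Kesten [16].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $[n]=\{1,\dots,n\}$. The symbol $\tilde O$ hides polylogarithmic factors. The starting point is $x_0$, and $R=\|x_0-x_*\|$.

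**Assumption 1.** The function $f_0$ is differentiable, each $\nabla f_i$ with $i\in[n]$ is $L_i$-Lipschitz with $L_i>0$, and $f$ is convex with a minimizer $x_*$.

No smoothness constant is assumed for $f_0$. We only need to minimize $f_0$ plus an isotropic quadratic when the sum is strongly convex.

**Definition 2.1.** A *budget* is a vector $N\in[1,\infty)^n$. Its *spread* and *error level* are

$$\rho:=\frac{\max_iN_i}{\min_iN_i},\qquad \mathcal E(N):=\frac1n\Big(\sum_{i=1}^n\frac{L_i^2}{N_i^4}\Big)^{1/2}.$$

**Definition 2.2.** Let $G_1,\dots,G_m$ partition $[n]$ into possibly empty groups, and let $n_\ell=|G_\ell|$. A number $\delta_\ell\ge0$ is a *group constant* if

$$\frac1{n^2}\sum_{i\in G_\ell}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\delta_\ell^2\|x-y\|^2\quad\text{for all }x,y.\tag{2}$$

The choice $\delta_\ell^2=n^{-2}\sum_{i\in G_\ell}L_i^2$ is always valid.

## 3 Algorithm and Theory

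### 3.1 The Multirate Method: MVRS

Three ideas shape the method.

**Gradient sliding.** SVRS cannot simply be applied recursively. It solves the master's problem after every sample, so any component placed there would be called after every sample as well. We instead interleave all groups in one loop and keep only $f_0$ in the proximal step.

**Variance reduction at several rates.** Each group has its own epochs and refreshes its reference gradients at their boundaries. Each member is sampled once per epoch on average.

**Damping at several rates.** The variance of a group depends on how far the iterates move during its epochs. We add one quadratic term per group to control that movement. The costs of these terms add up across groups.

A *schedule* assigns to group $\ell$ a partition of $(0,1]$ into $K_\ell$ intervals, its *epochs*. Take the common refinement of these partitions. Split a cell of length $h$ that lies in epochs $I_1,\dots,I_m$ into $\lceil h\sum_\ell n_\ell/|I_\ell|\rceil$ equal *steps*.

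Number the steps $t=1,\dots,M$ from left to right. Let $h_t$ be the length of step $t$, let $H_t=h_1+\dots+h_t$, and let $I_\ell(t)$ be the epoch of group $\ell$ containing step $t$. By construction,

$$\sum_{\ell}\frac{n_\ell h_t}{|I_\ell(t)|}\le1,\qquad M\le\sum_\ell(n_\ell+1)K_\ell.\tag{3}$$

For a sequence $z_1,\dots,z_M$, put

$$\bar z_I=\frac1{|I|}\sum_{t\in I}h_tz_t,\qquad \bar z=\sum_{t=1}^Mh_tz_t.$$

The *center* $c_I$ of an epoch $I$ is $\bar z_{I'}$, where $I'$ is the preceding epoch of the same group. The first epoch has center $x_0$.

**Definition 3.1.** An *averaging rule* computes from $z_1,\dots,z_{t-1}$ a vector $b_t$, a number $\theta_t\in(0,1]$ and reference points $w_{1,t},\dots,w_{m,t}$. The query point is $x_t=b_t+\theta_tz_t$. The rule is *$(\gamma_1,\dots,\gamma_m)$-stable* if the following hold for every sequence $(z_t)$.

(i) For every differentiable convex $f$ and every $u$,

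$$f(\bar z)-f(u)\le\sum_th_t\langle\nabla f(x_t),z_t-u\rangle.$$

(ii) For every epoch $I$ of group $\ell$, we have $\theta_t\le\gamma_\ell/|I|$ for $t\in I$, and

$$\sum_{t\in I}h_t\|x_t-w_{\ell,t}\|^2\le\frac{\gamma_\ell^2}{|I|^2}\sum_{t\in I}h_t\|z_t-c_I\|^2.$$

**Algorithm 1 (MVRS).** The input is $x_0$, a schedule and a stable rule. Set

$$\eta=\Big(\sum_\ell\gamma_\ell^2\delta_\ell^2\Big)^{-1/2},\qquad\beta_\ell=\eta\gamma_\ell^2\delta_\ell^2,\qquad\hat z_0=x_0.$$

For $t=1,\dots,M$:

1. Form $v_t=\frac1n\sum_\ell\sum_{i\in G_\ell}\nabla f_i(w_{\ell,t})$.
2. Compute
$$z_t=\arg\min_z\Big\{\frac{f_0(b_t+\theta_tz)}{\theta_t}+\langle v_t,z\rangle+\frac{\|z-\hat z_{t-1}\|^2}{2\eta h_t}+\sum_\ell\frac{\beta_\ell\|z-c_{I_\ell(t)}\|^2}{2|I_\ell(t)|}\Big\}.$$
3. Draw at most one index, choosing each $i\in G_\ell$ with probability $h_t/|I_\ell(t)|$.
4. If no index is drawn, set $\hat z_t=z_t$. If $i\in G_\ell$ is drawn, set
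$$\hat z_t=z_t-\frac{\eta|I_\ell(t)|}{n}\big[\nabla f_i(x_t)-\nabla f_i(w_{\ell,t})\big].$$

The output is $\bar z$.

Line 3 is valid by (3), and each $i\in G_\ell$ is drawn $K_\ell$ times in expectation. With the rules below, line 1 needs new gradients only at epoch boundaries. The next lemma is proved in Appendix B.1.

**Lemma 3.2.** Under Assumption 1, the problem in line 2 is strongly convex, and

$$\mathbb Ef(\bar z)-f(x_*)\le R^2\Big(\sum_{\ell=1}^m\gamma_\ell^2\delta_\ell^2\Big)^{1/2}.$$

### 3.2 Acceleration: Two Averaging Rules

We want $\gamma_\ell$ of order $K_\ell^{-2}$. The obstacle is momentum, which moves the query point during an epoch even if $z_t$ stays at the center.

**Flat rule for quadratic components.** When gradients are affine, the reference point can follow the momentum. Give group $\ell$ the epochs with endpoints $(k/K_\ell)^2$, $0\le k\le K_\ell$. Set

$$x_t=\frac{H_{t-1}x_{t-1}+h_tz_t}{H_t},\qquad w_{\ell,t}=\frac{H_{t_0}x_{t_0}+(H_t-H_{t_0})c_{I_\ell(t)}}{H_t},$$

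where $t_0$ is the last step before $I_\ell(t)$. In the first epoch, $t_0=0$ and $H_0=0$.

The gradients at $x_{t_0}$ and at the center determine $\nabla f_i(w_{\ell,t})$ throughout the epoch. Counting two calls in line 4, each $i\in G_\ell$ is called at most $4K_\ell$ times in expectation.

**Lemma 3.3.** The flat rule is stable with $\gamma_\ell=8/K_\ell^2$.

**Nested rule for general components.** Now the reference point must stay fixed during an epoch. We therefore apply the momentum of the whole epoch at its start, and we do so at every scale.

Fix positive integers $B_1,\dots,B_m$, and build a tree of intervals with root $(0,1]$. Split each node $I$ of depth $\ell-1$ into consecutive children $I_1,\dots,I_{B_\ell}$ with lengths proportional to $1,\dots,B_\ell$. The nodes of depth $\ell$ are the epochs of group $\ell$, so $K_\ell=B_1\cdots B_\ell$.

Each node carries an affine map $X_I$. The root carries the identity, and

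$$X_{I_k}(z)=X_I\big((1-\tau_k)y_{k-1}+\tau_kz\big),\qquad\tau_k=\frac2{k+1},\qquad y_k=\bar z_{I_1\cup\dots\cup I_k}.\tag{4}$$

The value of $y_0$ is irrelevant because $\tau_1=1$. Set

$$x_t=X_{I_m(t)}(z_t),\qquad w_{\ell,t}=X_{I_\ell(t)}(c_{I_\ell(t)}).$$

Both $X_I$ and $c_I$ are known when $I$ begins. Each $i\in G_\ell$ is therefore called at most $3K_\ell$ times in expectation.

**Lemma 3.4.** The nested rule is stable with $\gamma_\ell=2\sqrt m\,4^\ell/K_\ell^2$.

The two lemmas are proved in Appendices B.2 and B.3.

### 3.3 Gradient Complexity

Grouping components with comparable budgets gives our main upper bound. The proofs are in Appendix B.4.

**Theorem 3.5.** Suppose Assumption 1 holds, and let $N$ be any budget. MVRS can be configured, without knowledge of $R$, so that

$$\mathbb Ef(\bar z)-f(x_*)\le\mathcal E(N)R^2.$$

The expected number of calls to $f_i$ is at most

- $24N_i$ if $f_1,\dots,f_n$ are quadratic;
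- $12(s+1)4^sN_i$ in general, where $s=\lceil\sqrt{\log_2\rho}\,\rceil$.

**Corollary 3.6.** Suppose Assumption 1 holds. There is a factor $C_n$, equal to $O(1)$ for quadratic components and $\exp(O(\sqrt{\log 2n}))$ in general, such that the following hold.

(a) Given $R$, expected error $\varepsilon$ is reached with at most $C_n\big(n+n^{3/4}\sqrt{\bar L_{2/5}R^2/\varepsilon}\big)$ expected calls.

(b) If $f$ is $\mu$-strongly convex and $\varepsilon\in(0,1)$, restarted MVRS finds $\hat x$ with $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$. The expected number of calls is at most

$$C_n\Big(n+n^{3/4}\sqrt{\bar L_{2/5}/\mu}\Big)\lceil\log_2(1/\varepsilon)\rceil.$$

**Remark 3.7.** We always have $\bar L_{2/5}\le\bar L_1$. For $L_i=nL\,i^{-5/2}$, importance sampling gives $\tilde O(n+n^{3/4}\sqrt{L/\mu})$, while our bound is $n^{o(1)}\,\tilde O(n+\sqrt{L/\mu})$.

**Remark 3.8.** For distributed optimization with client losses $F_i$, take $f_0=F_1$ and $f_i=F_i-F_1$. Then $L_i$ measures the dissimilarity between client $i$ and the master, and a call is one exchange of vectors. Equal $L_i$ allow equal budgets, so $s=0$, and we recover the rate of [19] under componentwise similarity. With unequal $L_i$ or unequal link costs, Theorem 3.5 lets each client be contacted at its own rate.

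### 3.4 Application to Eigenvector Computation

Let $A\in\mathbb R^{n\times d}$ have rows $a_i$ and no zero row or column. Put $\lambda_1=\|A\|^2$, and write $\operatorname{nnz}$ for the number of nonzero entries. The following result is proved in Appendix C.

**Theorem 3.9.** Let $\zeta,\varepsilon,p\in(0,1)$. With probability at least $1-p$, one can compute a unit vector whose squared projection onto the eigenvectors of $A^\top A$ with eigenvalue at most $(1-\zeta)\lambda_1$ is at most $\varepsilon$. The expected number of exact arithmetic operations is

$$\tilde O\Big(\operatorname{nnz}(A)+\frac1{\sqrt\zeta}\Big(d+\sum_{i=1}^n\operatorname{nnz}(a_i)\sqrt{\frac{\|a_i\|}{\|A\|}}\Big)\Big).$$

**Remark 3.10.** Take $\zeta$ to be the relative eigengap, and let $\operatorname{sr}(A)=\|A\|_F^2/\|A\|^2$. The coefficient of $\zeta^{-1/2}$ is $\operatorname{nnz}(A)$ for the Lanczos method and $\operatorname{nnz}(A)^{3/4}(d\operatorname{sr}(A))^{1/4}$ in [11]. Ours is at most twice the smaller of the two, by Hölder's inequality, $\|a_i\|\le\|A\|$ and $d\le\operatorname{nnz}(A)$.

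For example, let $A$ be a dense $n\times n$ matrix with $\|A\|=\Theta(1)$ and gap $n^{-1/2}$. Suppose $n^{3/4}$ rows have norm $\Theta(1)$ and the others have norm $n^{-1/2}$. The two earlier bounds are $\tilde O(n^{9/4})$ and $\tilde O(n^{35/16})$. Ours is $\tilde O(n^2)$, nearly linear in the input size.

## 4 Lower Bound

### 4.1 Definition of Algorithms

**Definition 4.1.** An algorithm is given $f_0$, $x_0$, the dimension and all problem constants. It repeatedly chooses a pair $(i,x)\in[n]\times\mathbb R^d$, receives $(f_i(x),\nabla f_i(x))$, and eventually outputs a point $\hat x$. Its choices are arbitrary measurable functions of earlier answers and a random seed. We write $Q_i$ for its number of calls to $f_i$.

There is no span condition or bound on the query points, and indices may be chosen adaptively. Guarantees are required to hold in every dimension.

### 4.2 The Construction and Results

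Fix a probability vector $\pi$ on $[n]$ and a number $q\in(0,1)$. Let $\mathcal W$ be the set of words of length at most $D$ over the alphabet $\{i:\pi_i>0\}$. These words form a tree whose root is the empty word $\varnothing$.

Take orthonormal vectors $(u_\omega)_{\omega\in\mathcal W}$, and write $y_\omega=\langle u_\omega,x\rangle$. Component $i$ holds the edges that append the letter $i$:

$$r_i(x)=\pi_i\Big(\frac{1+q^2}2\|x\|^2-y_\varnothing\Big)-q\sqrt{\pi_i}\sum_{|\omega|<D}\chi_{\omega,i}(x).\tag{5}$$

Here $\chi_{\omega,i}$ is the product $y_\omega y_{\omega i}$, switched off when both factors are tiny. We set $r_i=0$ if $\pi_i=0$.

Each $r_i$ is $O(\sqrt{\pi_i})$-smooth, and their sum acts as a chain on the levels of the tree. An algorithm discovers $u_\omega$ only if $\omega$ is a subsequence of its sequence of queried indices. Counting subsequences gives the following lemma.

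**Lemma 4.2.** Let $0\le\nu_i\le L_i$ with $\nu\ne0$, and put $\pi_i=\nu_i^2/\|\nu\|^2$ and $\sigma=\|\nu\|/(5n)$. Let $q\in(0,1)$, $R>0$, and let $J\ge1$ be an integer. There is a family of instances satisfying Assumption 1 with the following properties.

(i) We have $f_0=0$, $x_0=0$ and $\|x_*\|=R$, and $f$ is $\frac\sigma2(1-q)^2$-strongly convex.

(ii) If an algorithm has $\sum_i\pi_i\mathbb EQ_i\le J/12$ on every instance of the family, then $\mathbb E\|\hat x-x_*\|^2\ge q^{2J}R^2/16$ on one of them.

Two choices of $\nu$ give the counterparts of Theorem 3.5 and Corollary 3.6.

**Theorem 4.3.** Fix $L_1,\dots,L_n$, $R$ and a budget $N$. Suppose an algorithm has $\mathbb EQ_i\le N_i$ for all $i$ on every instance satisfying Assumption 1. Then on some such instance,

$$\mathbb Ef(\hat x)-f(x_*)=\Omega\Big(\frac{\mathcal E(N)R^2}{\sqrt{\log2\rho}}\Big).$$

**Theorem 4.4.** Let $\varepsilon\le10^{-3}$ and $\bar L_{2/5}/\mu\ge40\sqrt n\,\ln^{5/2}(en)$. Suppose an algorithm achieves $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$ on every $\mu$-strongly convex instance satisfying Assumption 1. Then on some such instance its expected number of calls is

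$$\Omega\Big(\frac{n^{3/4}}{\ln^{5/4}(en)}\sqrt{\frac{\bar L_{2/5}}\mu}\,\ln\frac1\varepsilon\Big).$$

The proofs are in Appendix D.

**Remark 4.5.** Outside the regime of Theorem 4.4, our upper bound is $n^{1+o(1)}\log(1/\varepsilon)$, and $\Omega(n)$ calls are necessary. To see this, take $f_0=\frac\mu2\|x\|^2$ and $f_i=\pm\sqrt n\mu R\langle e_i,x\rangle$ with independent random signs. Each unqueried index contributes at least $R^2/n$ to the expected squared error.

## 5 Conclusion

Importance sampling is not optimal for convex sums of nonconvex functions. Up to a factor $n^{o(1)}$, the complexity is governed by the power mean of order $2/5$ of the smoothness constants. The accuracy attainable with individual budgets is governed by $\sum_iL_i^2/N_i^4$.

Some gaps remain. For general components we lose a factor $\exp(O(\sqrt{\log n}))$, which comes from the term $4^\ell$ in Lemma 3.4, and we do not know whether it is necessary. Our lower bounds use a very large dimension and slightly non-quadratic components. They do not show that the running time in Theorem 3.9 is optimal.

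## A Auxiliary Results

**Lemma A.1 (weighted Hardy inequality).** Let $\alpha_k>0$, $W_k=\sum_{j\le k}\alpha_j$ and $\bar e_k=W_k^{-1}\sum_{j\le k}\alpha_je_j$ for vectors $e_j$. Then

$$\sum_k\alpha_k\|\bar e_k\|^2\le4\sum_k\alpha_k\|e_k\|^2.$$

*Proof.* Since $\alpha_ke_k=W_k\bar e_k-W_{k-1}\bar e_{k-1}$, Young's inequality gives

$$2\alpha_k\langle\bar e_k,e_k\rangle\ge\alpha_k\|\bar e_k\|^2+W_k\|\bar e_k\|^2-W_{k-1}\|\bar e_{k-1}\|^2.$$

Summing yields $\sum_k\alpha_k\|\bar e_k\|^2\le2\sum_k\alpha_k\langle\bar e_k,e_k\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

We also use the following published reduction.

**Lemma A.2 (shift-and-invert; [10], [3, Theorem 3.1]).** Let $S\succeq0$ be a $d\times d$ matrix with trace $1$ and largest eigenvalue $\lambda_1$, and let $\zeta,\varepsilon,p\in(0,1)$. There is a randomized procedure for which the following hold with probability at least $1-p$.

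- It returns a unit vector whose squared projection onto the eigenvectors with eigenvalue at most $(1-\zeta)\lambda_1$ is at most $\varepsilon$.
- It performs $\tilde O(1)$ vector operations and solves $\tilde O(1)$ systems $(\lambda\,\mathrm{Id}-S)x=g$ to relative accuracy $\exp(-\tilde O(1))$.
- Every shift satisfies $\lambda-\lambda_1\ge\zeta\lambda/12$.

Here $\tilde O(1)$ is polylogarithmic in $d/(\zeta\varepsilon p)$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

**The step is well defined.** By (2) and Cauchy–Schwarz, the gradient of $\frac1n\sum_if_i$ is Lipschitz with constant $\Lambda=\sum_\ell\sqrt{n_\ell}\,\delta_\ell$. Since $f$ is convex, so is $z\mapsto\theta_t^{-1}f_0(b_t+\theta_tz)+\frac{\theta_t\Lambda}2\|z\|^2$.

By (3), the AM–GM inequality and stability (ii), the quadratic terms in line 2 have total curvature

$$\frac1{\eta h_t}+\sum_\ell\frac{\beta_\ell}{|I_\ell(t)|}\ge\sum_\ell\frac{n_\ell/\eta+\eta\gamma_\ell^2\delta_\ell^2}{|I_\ell(t)|}\ge\sum_\ell\frac{2\sqrt{n_\ell}\,\gamma_\ell\delta_\ell}{|I_\ell(t)|}\ge2\theta_t\Lambda.$$

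This curvature is positive, so the problem is strongly convex.

**One step.** Define

$$\xi_t=\frac{z_t-\hat z_t}{\eta h_t},\qquad d_t=\sum_\ell\frac{\beta_\ell}{|I_\ell(t)|}(z_t-c_{I_\ell(t)}).$$

Let $\mathbb E_t$ denote expectation over the draw in step $t$. The points $z_t$ and $x_t$ are fixed before this draw. The sampling probabilities and (2) give

$$\nabla f_0(x_t)+v_t+\mathbb E_t\xi_t=\nabla f(x_t),\tag{6}$$

$$h_t^2\,\mathbb E_t\|\xi_t\|^2\le h_t\sum_\ell|I_\ell(t)|\,\delta_\ell^2\|x_t-w_{\ell,t}\|^2.\tag{7}$$

The optimality condition in line 2 implies

$$\hat z_{t-1}-\hat z_t=\eta h_t\big(\nabla f_0(x_t)+v_t+\xi_t+d_t\big).$$

Expanding squares shows that

$$2\langle\hat z_{t-1}-\hat z_t,z_t-x_*\rangle=\|\hat z_{t-1}-x_*\|^2-\|\hat z_t-x_*\|^2+\|z_t-\hat z_t\|^2-\|z_t-\hat z_{t-1}\|^2.$$

Drop the last term, sum over $t$ and take expectations. With (6) and stability (i), we obtain

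$$\mathbb Ef(\bar z)-f(x_*)\le\frac{R^2}{2\eta}+\mathbb E\Big[\frac\eta2\sum_th_t^2\,\mathbb E_t\|\xi_t\|^2-\sum_th_t\langle d_t,z_t-x_*\rangle\Big].\tag{8}$$

**Noise and damping.** Let

$$V_\ell=\sum_I\frac1{|I|}\sum_{t\in I}h_t\|z_t-c_I\|^2,$$

where $I$ ranges over the epochs of group $\ell$. By (7) and stability (ii),

$$\frac\eta2\sum_th_t^2\,\mathbb E_t\|\xi_t\|^2\le\frac12\sum_\ell\beta_\ell V_\ell.\tag{9}$$

Next, $2\langle z_t-c_I,z_t-x_*\rangle=\|z_t-c_I\|^2+\|z_t-x_*\|^2-\|c_I-x_*\|^2$. Averaging over $I$ and applying Jensen's inequality gives

$$\frac2{|I|}\sum_{t\in I}h_t\langle z_t-c_I,z_t-x_*\rangle\ge\frac1{|I|}\sum_{t\in I}h_t\|z_t-c_I\|^2+\|\bar z_I-x_*\|^2-\|c_I-x_*\|^2.$$

Since $\bar z_I$ is the next center, the last two terms telescope within each group. Hence

$$\sum_th_t\langle d_t,z_t-x_*\rangle\ge\frac12\sum_\ell\beta_\ell(V_\ell-R^2).\tag{10}$$

Substitute (9) and (10) into (8). The terms $V_\ell$ cancel, and the remaining bound is $\frac{R^2}2(\eta^{-1}+\sum_\ell\beta_\ell)=R^2/\eta$. ∎

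### B.2 Proof of Lemma 3.3

Convexity at $x_t$ gives

$$H_tf(x_t)-H_{t-1}f(x_{t-1})-h_tf(u)\le\langle\nabla f(x_t),H_tx_t-H_{t-1}x_{t-1}-h_tu\rangle=h_t\langle\nabla f(x_t),z_t-u\rangle.$$

Summing proves (i), because $H_M=1$ and $x_M=\bar z$.

For (ii), let $I$ be the $k$-th of $K$ epochs, so that $|I|=(2k-1)/K^2$. For $t\in I$,

$$\theta_t=\frac{h_t}{H_t}\le\frac{H_t-H_{t_0}}{H_t}\le\frac{2k-1}{k^2}\le\frac4{K^2|I|}.$$

Moreover,

$$x_t-w_{\ell,t}=\frac{H_t-H_{t_0}}{H_t}\cdot\frac{\sum_{t_0<j\le t}h_j(z_j-c_I)}{H_t-H_{t_0}}.$$

The second factor is a running mean, so Lemma A.1 gives (ii) with $\gamma_\ell=8/K^2$. ∎

### B.3 Proof of Lemma 3.4

Write $X_I(z)=b_I+\theta_Iz$. For the children of $I$, let $W_k=|I_1|+\dots+|I_k|$. Then

$$|I_k|=\tau_kW_k,\qquad\theta_{I_k}=\tau_k\theta_I,\qquad y_k=(1-\tau_k)y_{k-1}+\tau_k\bar z_{I_k}.\tag{11}$$

**Property (i).** We show by induction from the leaves that every node satisfies

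$$\frac{|I|}{\theta_I}\big[f(X_I(\bar z_I))-f(X_I(u))\big]\le\sum_{t\in I}h_t\langle\nabla f(x_t),z_t-u\rangle.\tag{12}$$

Let $\varphi=f\circ X_I$, which is convex. At depth $m$ we have $\nabla\varphi(z_t)=\theta_I\nabla f(x_t)$, so (12) follows from Jensen's inequality and convexity.

Now let $I$ be an internal node. By (4) and (11),

$$f(X_{I_k}(\bar z_{I_k}))=\varphi(y_k),\qquad f(X_{I_k}(u))\le(1-\tau_k)\varphi(y_{k-1})+\tau_k\varphi(u).$$

The left side of (12) for $I_k$ is therefore at least

$$\theta_I^{-1}\big[W_k\varphi(y_k)-W_{k-1}\varphi(y_{k-1})-|I_k|\varphi(u)\big].$$

Summing over $k$ proves (12) for $I$. At the root, (12) is property (i).

**Property (ii).** For a node $I$ of depth $\ell$ and $t\in I$, define $z_t^I$ by $x_t=X_I(z_t^I)$. We claim that for every vector $c$,

$$\sum_{t\in I}h_t\|z_t^I-c\|^2\le\Gamma_\ell\sum_{t\in I}h_t\|z_t-c\|^2,\qquad\Gamma_\ell:=4(m-\ell)+1.\tag{13}$$

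At depth $m$ this holds because $z_t^I=z_t$. For an internal node and $t\in I_k$, equations (4) and (11) give

$$z_t^I-c=(y_k-c)+\tau_k(z_t^{I_k}-\bar z_{I_k}).$$

Put

$$E_1^2=\sum_k|I_k|\,\|\bar z_{I_k}-c\|^2,\qquad E_2^2=\sum_k\sum_{t\in I_k}h_t\|z_t-\bar z_{I_k}\|^2,$$

so that $E_1^2+E_2^2=\sum_{t\in I}h_t\|z_t-c\|^2$. Bound the terms $y_k-c$ by Lemma A.1. Bound the other terms by the induction hypothesis with $c=\bar z_{I_k}$, using $\tau_k\le1$. The Minkowski and Cauchy–Schwarz inequalities give

$$\Big(\sum_{t\in I}h_t\|z_t^I-c\|^2\Big)^{1/2}\le2E_1+\sqrt{\Gamma_{\ell+1}}\,E_2\le\sqrt{4+\Gamma_{\ell+1}}\sqrt{E_1^2+E_2^2}.$$

This proves (13).

Passing to the $k$-th of $B$ children multiplies $|I|\theta_I$ by $\frac{2k}{B(B+1)}\cdot\frac2{k+1}\le4/B^2$. Thus $|I|\theta_I\le4^\ell/K_\ell^2$ at depth $\ell$. For $t\in I$ we have $\theta_t\le\theta_I$ and $x_t-w_{\ell,t}=\theta_I(z_t^I-c_I)$. Since $\Gamma_\ell\le4m$ for $\ell\ge1$, property (ii) follows from (13). ∎

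### B.4 Proofs of Theorem 3.5 and Corollary 3.6

Use $\delta_\ell^2=n^{-2}\sum_{i\in G_\ell}L_i^2$. By Lemma 3.2, it is enough to arrange $\gamma_\ell\le N_i^{-2}$ for all $i\in G_\ell$.

**Quadratic components.** Round $3N_i$ up to a power of two, and group the components by this value, which we take as $K_\ell$. Then $\gamma_\ell\le8/(9N_i^2)$ and $4K_\ell\le24N_i$.

**General components.** Let $N_{\min}=\min_iN_i$, and choose

$$m=s+1,\qquad B_1=\lceil3mN_{\min}\rceil,\qquad B_2=\dots=B_m=2^{s+1}.$$

Assign $i$ to the smallest $\ell\ge1$ with $N_{\min}2^{s(\ell-1)}\ge N_i$. This $\ell$ is at most $m$, because $2^{s^2}\ge\rho$. Then

$$\frac{K_\ell}{2^\ell}=\frac{B_1}2\,2^{s(\ell-1)}\ge\frac32mN_i,$$

and Lemma 3.4 gives $\gamma_\ell\le N_i^{-2}$.

Minimality of $\ell$ gives $N_{\min}2^{s(\ell-1)}\le2^sN_i$. Together with $B_1\le4mN_{\min}$ and $2^{\ell-1}\le2^s$, this yields $3K_\ell\le12m4^sN_i$. Theorem 3.5 is proved.

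**Total complexity.** For a target $\tau>0$, put

$$T=n^{3/4}\sqrt{\bar L_{2/5}/\tau},\qquad Z=\sum_jL_j^{2/5},\qquad N_i=1+\frac Tn+\frac{TL_i^{2/5}}Z.$$

Then $\sum_iN_i=n+2T$ and $\rho\le n+1$. Also,

$$\sum_i\frac{L_i^2}{N_i^4}\le\frac{Z^5}{T^4}=n^2\tau^2,$$

so $\mathcal E(N)\le\tau$. Part (a) follows with $\tau=\varepsilon/R^2$.

For (b), take $\tau=\mu/4$. Strong convexity gives $\mathbb E\|\bar z-x_*\|^2\le\frac12\|x_0-x_*\|^2$. Run the method $\lceil\log_2(1/\varepsilon)\rceil$ times, starting each run from the previous output. ∎

## C Proof of Theorem 3.9

Rescale so that $\|A\|_F=1$. By Lemma A.2, it suffices to solve $\tilde O(1)$ instances of (1) with

$$f_0(x)=\frac\lambda2\|x\|^2-\langle g,x\rangle,\qquad f_i(x)=-\frac n2\langle a_i,x\rangle^2.$$

In each instance $\lambda\ge\lambda_1$, and $f$ is $\mu$-strongly convex with $\mu=\zeta\lambda/12$.

**Row reads.** Define

$$T_i=1+\Big(\frac{\|a_i\|^2\lambda}{\mu^2}\Big)^{1/4}\le1+\sqrt{\frac{12\|a_i\|}{\zeta\|A\|}}.$$

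Let $G_\ell=\{i:2^{\ell-1}\le T_i<2^\ell\}$ for $1\le\ell\le m$, where $m=O(\log(2/\zeta))$ is large enough to cover all rows. For $i\in G_\ell$ we have $\|a_i\|^2\le16^\ell\mu^2/\lambda$. Therefore

$$\sum_{i\in G_\ell}\|a_i\|^2\langle a_i,x\rangle^2\le\frac{16^\ell\mu^2}\lambda\|Ax\|^2\le16^\ell\mu^2\|x\|^2,$$

and $\delta_\ell=4^\ell\mu$ is a group constant.

Discard empty groups, and use the flat rule with $K_\ell=6m2^\ell$. Then $(\sum_\ell\gamma_\ell^2\delta_\ell^2)^{1/2}\le2\mu/9$. By Lemma 3.2, one run halves the expected squared distance to the solution. It reads row $i$ at most $O(mT_i)$ times in expectation. By Markov's inequality and a union bound, $\tilde O(1)$ runs per system meet all the accuracy requirements with probability $1-p/2$. We apply Lemma A.2 with $p/2$.

**Arithmetic.** Between two consecutive epoch boundaries, the following $O(m)$ vectors are constant: $g$ and, for each group, its center, its point $x_{t_0}$ and its two stored gradient sums. Collect them as the columns of a matrix $U$.

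Line 2 expresses $z_t$ as a linear combination of $x_{t-1}$, $\hat z_{t-1}$ and these columns. The coefficient $\kappa_t$ of $\hat z_{t-1}$ is positive. A step that draws $i$ therefore has the form

$$[x_t\ \ \hat z_t]=[x_{t-1}\ \ \hat z_{t-1}]\,P_t+UC_t+a_i\,[0\ \ \alpha_t].$$

Here $P_t$ is a $2\times2$ matrix, $C_t$ has $O(m)$ entries, and $\alpha_t$ is a known multiple of $\langle a_i,x_t-w_{\ell,t}\rangle$. The last term is absent if no index is drawn. We have $\det P_t=(1-\theta_t)\kappa_t\ne0$ for $t\ge2$, and we perform the first step explicitly.

Store the pair implicitly as $YP+UC$, with $Y\in\mathbb R^{d\times2}$, and update

$$P\leftarrow PP_t,\qquad C\leftarrow CP_t+C_t,\qquad Y\leftarrow Y+a_i\,[0\ \ \alpha_t]\,P^{-1}.$$

Including the inner product, a step costs $O(m\operatorname{nnz}(a_i))$, or $O(m)$ if no index is drawn. By (3), there are $O(m\sum_iT_i)$ steps.

At each of the $\sum_\ell K_\ell=\tilde O(\zeta^{-1/2})$ epoch boundaries, form the vectors explicitly. This costs $O(md)$ in addition to the row reads already counted. One run thus costs $\tilde O(\sum_i\operatorname{nnz}(a_i)T_i+d\zeta^{-1/2})$ in expectation, which proves the theorem. ∎

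## D Omitted Details of Section 4

### D.1 Proof of Lemma 4.2

We choose the depth $D$ large, then a cutoff parameter $\kappa$ small, and finally the dimension $d$ large.

**The cutoff.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For an edge $(\omega,\omega i)$, put

$$\varrho^2=y_\omega^2+y_{\omega i}^2,\qquad\psi=\ln\frac{\varrho^2}{1+\|x\|^2},\qquad\chi_{\omega,i}=y_\omega y_{\omega i}\,\phi(\kappa\psi),$$

with $\chi_{\omega,i}=0$ when $\varrho=0$. This function is smooth, since it vanishes near $\{\varrho=0\}$. Using $\varrho\le\|x\|$, we have

$$\|\nabla\psi\|\le\frac4\varrho,\qquad\|\nabla^2\psi\|\le\frac4{\varrho^2},\qquad|y_\omega y_{\omega i}|\le\frac{\varrho^2}2,\qquad\|\nabla(y_\omega y_{\omega i})\|=\varrho.$$

For $\kappa\le1$, the product rule gives, uniformly in $x$ and $d$,

$$\nabla^2\chi_{\omega,i}=\phi(\kappa\psi)\big(u_\omega u_{\omega i}^\top+u_{\omega i}u_\omega^\top\big)+O(\kappa).\tag{14}$$

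**Smoothness and strong convexity.** Define a linear map $P$ by $Pu_\omega=\sum_i\sqrt{\pi_i}\,u_{\omega i}$ for $|\omega|<D$, and let $P$ vanish on the orthogonal complement of these $u_\omega$. The images involve disjoint sets of words, so $\|P\|\le1$. The part of $P$ that appends the letter $i$ has norm at most $\sqrt{\pi_i}$. Both bounds remain true when individual edge weights are multiplied by numbers in $[0,1]$.

There are finitely many edges. For small $\kappa$, (14) therefore shows that $r=\sum_ir_i$ and its components satisfy

$$\nabla^2r\succeq\tfrac12(1-q)^2\,\mathrm{Id},\qquad\|\nabla^2r_i\|\le2\pi_i+3\sqrt{\pi_i}\le5\sqrt{\pi_i}.$$

Set $f_i=n\sigma r_i$. Its gradient is Lipschitz with constant $5n\sigma\sqrt{\pi_i}=\nu_i\le L_i$, and $f=\sigma r$ has the strong convexity claimed.

**The minimizer.** The vectors $p_j=P^ju_\varnothing$, $0\le j\le D$, are orthonormal. Let $x^\circ=\sum_{j=0}^Dq^jp_j$. Then $\|x^\circ\|\ge1$, and

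$$\langle u_\omega,x^\circ\rangle^2=q^{2|\omega|}\pi(\omega),\qquad\pi(\omega):=\prod_j\pi_{\omega_j}.$$

All these coordinates are nonzero. For small $\kappa$, every cutoff equals $1$ near $x^\circ$, and so

$$\nabla r(x^\circ)=\big[(1+q^2)\,\mathrm{Id}-q(P+P^\top)\big]x^\circ-p_0=q^{D+2}p_D.$$

Strong convexity gives $\|x_*-x^\circ\|\le2q^{D+2}/(1-q)^2$. We take $D\ge J$ so large that

$$\|x_*-x^\circ\|\le0.01\,q^J\|x^\circ\|,\qquad\sum_{j=J}^Dq^{2j}\ge0.98\,q^{2J}\|x^\circ\|^2.\tag{15}$$

**Hidden directions.** Draw the frame $(u_\omega)$ uniformly at random, and condition on the algorithm's seed. Calls with $\pi_i=0$ return zero and can be ignored. Denote the other calls by $(i_t,x_t)$, and let $V=\sum_t\pi_{i_t}$. Let $S_t\subseteq\mathcal W$ be the set of words that are subsequences of $i_1\cdots i_t$, with $S_0=\{\varnothing\}$. Each $S_t$ is closed under taking prefixes.

Consider a modified run. Its $t$-th answer keeps only the terms of (5) with $\omega\in S_{t-1}$, and it halts before $V$ would exceed $J/6$. It makes at most $J/(6\min_{\pi_i>0}\pi_i)$ calls.

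The $t$-th modified answer depends only on the vectors $u_\omega$ with $\omega\in S_t$. Reveal the frame in this order. Given the revealed vectors, the next query or output $x$ is determined, and each remaining $u_\omega$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\langle u_\omega,x\rangle^2\le\|x\|^2/(d-|\mathcal W|)$ conditionally.

Fix $0<\tau<\min\{e^{-1/\kappa},\,0.01q^J\}$. For large $d$, Markov's inequality and a union bound give an event $\mathcal H$ of probability at least $3/4$ on which every query and the output of the modified run satisfy

$$\sum_{\omega\text{ not yet revealed}}\langle u_\omega,x\rangle^2\le\tau^2\|x\|^2.\tag{16}$$

If $\omega\notin S_{t-1}$, then $\omega i_t\notin S_{t-1}$ as well. By (16), the term $\chi_{\omega,i_t}$ then vanishes near $x_t$. On $\mathcal H$, induction on $t$ shows that the true run agrees with the modified run until the latter halts.

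**Counting subsequences.** By hypothesis, the true run has $\mathbb EV\le J/12$, so it ends with $V\le J/6$ with probability at least $1/2$. With probability at least $1/4$, both this event and $\mathcal H$ occur. Assume they do, and let $S$ be the final revealed set. For $J\le j\le D$,

$$\sum_{\omega\in S,\ |\omega|=j}\pi(\omega)\le\sum_{t_1<\dots<t_j}\pi_{i_{t_1}}\cdots\pi_{i_{t_j}}\le\frac{V^j}{j!}\le\Big(\frac{eV}j\Big)^j\le\frac12.$$

The values $\pi(\omega)$ over all words of length $j$ sum to $1$. By (15), the projection of $x^\circ$ onto the unrevealed vectors thus has norm at least $0.7q^J\|x^\circ\|$. Applying (16) to the output gives

$$\|\hat x-x^\circ\|\ge0.7q^J\|x^\circ\|-\tau\big(\|\hat x-x^\circ\|+\|x^\circ\|\big).$$

Hence $\|\hat x-x^\circ\|\ge0.68q^J\|x^\circ\|$, and (15) gives $\|\hat x-x_*\|\ge\frac12q^J\|x_*\|$.

The norm $\|x_*\|$ does not depend on the frame. Averaging shows that some frame has $\mathbb E\|\hat x-x_*\|^2\ge q^{2J}\|x_*\|^2/16$. Finally, replace each $f_i(x)$ by $c^2f_i(x/c)$ with $c=R/\|x_*\|$. This preserves smoothness, strong convexity and the information in each call, and it makes the minimizer have norm $R$. ∎

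### D.2 Proof of Theorem 4.3

Split $[n]$ into at most $\log_2(2\rho)$ classes of the form $\{i:T/2\le N_i<T\}$ with $T\ge2$. Choose the class that contributes most to $\sum_iL_i^2/N_i^4$. Let $\nu_i=L_i$ on this class and $\nu_i=0$ elsewhere. Then

$$\frac\sigma{T^2}\ge\frac{\mathcal E(N)}{20\sqrt{\log_2(2\rho)}}.$$

Take $J=\lceil12T\rceil\le13T$ and $q=1-1/(4J)$. We have $\sum_i\pi_i\mathbb EQ_i\le J/12$ and $q^{2J}\ge1/2$. Lemma 4.2 gives a $\sigma/(32J^2)$-strongly convex instance with $\mathbb E\|\hat x-x_*\|^2\ge R^2/32$. Consequently,

$$\mathbb Ef(\hat x)-f(x_*)\ge\frac{\sigma R^2}{2048J^2}=\Omega\Big(\frac{\mathcal E(N)R^2}{\sqrt{\log2\rho}}\Big).\qquad∎$$

### D.3 Proof of Theorem 4.4

Order the constants so that $L_1\ge\dots\ge L_n$, and let $k$ maximize $kL_k^{2/5}$. Then $\sum_iL_i^{2/5}\le kL_k^{2/5}\ln(en)$.

Take $\nu_i=L_k$ for $i\le k$ and $\nu_i=0$ otherwise. Thus $\pi_i=1/k$ for $i\le k$, and $\sigma=\sqrt kL_k/(5n)$. We obtain

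$$k\sqrt{\frac\sigma\mu}=\frac{(kL_k^{2/5})^{5/4}}{\sqrt{5n\mu}}\ge\frac{n^{3/4}}{\ln^{5/4}(en)}\sqrt{\frac{\bar L_{2/5}}{5\mu}}\ge\sqrt8\,n.\tag{17}$$

In particular, $\sigma\ge8\mu$. Set

$$q=1-\sqrt{2\mu/\sigma}\ge\frac12,\qquad J=\Big\lfloor\frac{\ln(1/(32\varepsilon))}{4(1-q)}\Big\rfloor\ge1.$$

The instances of Lemma 4.2 are then $\mu$-strongly convex, and $q^{2J}\ge e^{-4J(1-q)}\ge32\varepsilon$.

If the algorithm made at most $kJ/12$ expected calls on each of them, its expected squared error would be at least $2\varepsilon R^2$ on one of them. This contradicts its guarantee. On some instance it therefore makes more than

$$\frac{kJ}{12}=\Omega\Big(k\sqrt{\frac\sigma\mu}\,\ln\frac1\varepsilon\Big)$$

expected calls, and (17) completes the proof. ∎
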